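\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\sP}{\mathscr P}
\newcommand{\sN}{\mathscr N}
\newcommand{\sR}{\mathscr R}

\begin{document}

\title[Free Stein kernels and a phase transition]{Free Stein kernels and a phase transition for spiked semicircular systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we find the threshold at which a perturbation of small rank changes the algebra generated by a semicircular system $S=(S_1,\dots,S_n)$. Let $D_1,\dots,D_n$ be self-adjoint generators of a tracial von Neumann algebra $N$, placed under a projection of trace $\delta$ and free from $S$, and let $\rho=\|\sum_iD_i\otimes D_i^{\op}\|^{1/2}$. If $\rho<1$ and $\delta$ is small, then $C^*(S+D)\cong C^*(S)$ and $W^*(S+D)\cong L(\mathbb F_n)$. If $\rho>1$, $N$ is a factor without the Haagerup property and $\delta$ is small, then $W^*(S+D)$ embeds in no free group factor, and it contains an amplification of $N$ when $N$ has property (T). The first half rests on a dimension-free transport theorem for laws whose free cumulants are close to the semicircular ones in an exponentially weighted $\ell^2$ norm. Just above the threshold, we disprove a conjecture of Fathi and Nelson, even in operator norm: for all $n\geq2$ and $\varepsilon>0$, some $n$-tuple with a free Stein kernel $I\leq A\leq(1+\varepsilon)I$ generates a factor containing a property (T) subfactor.
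\end{abstract}
\maketitle

\section{Introduction}

A Stein kernel records how far a measure is from satisfying the Gaussian integration by parts formula, and Fathi \cite{F} showed that moment maps produce positive ones. Free Stein kernels were introduced by Fathi and Nelson \cite{FN}, and Diez \cite{Di} constructed them from the free moment maps of Bahr and Boschert \cite{BB}. Their distance to the identity controls the free Wasserstein distance to a semicircular system $S$ \cite{Ce}. One would like it to control the von Neumann algebra as well. Fathi and Nelson conjectured that a tuple with small Stein discrepancy embeds in a free group factor, and the heuristics of \cite[Section 7]{Di} are offered in support of this. An $L^2$ hypothesis hardly sees a small direct summand, so the substantial question is whether closeness in a strong norm is enough.

The known positive results need much more regularity. Guionnet and Shlyakhtenko \cite{GS} proved $C^*(X)\cong C^*(S)$ for free Gibbs laws whose potential is close to the quadratic one in an $\ell^1$ norm on power series. This was extended to classes of uniformly convex potentials in \cite{DGS,Je}. Diez and Wirth \cite{DW} recently obtained an embedding into a free Gaussian $C^*$-algebra from Lipschitz conjugate variables with positive curvature. In the other direction, Brown \cite{Br} showed that if $D$ generates a property (T) factor, then $W^*(D+\varepsilon S)$ embeds in no free group factor for small $\varepsilon$. His tuples are close to $D$ rather than to $S$, and no threshold is identified.

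The aim of this paper is to locate exactly where one behaviour gives way to the other, in a model which stays close to $S$. We add to $S$ a free tuple $D$, the \emph{spike}, supported on a projection of small trace $\delta$ and generating there an algebra $N$. For one scalar spike this is the setting of the Baik--Ben Arous--P\'ech\'e transition \cite{BBP,Pe}, in which an eigenvalue leaves the bulk when the spike exceeds $1$. We show that in several variables the isomorphism class itself has such a transition, governed by
\[
\rho(D)=\Big\|\sum_iD_i\otimes D_i^{\op}\Big\|_{N\bar\otimes N^{\op}}^{1/2}.
\]
Our main result is Theorem \ref{main}. For $\rho(D)<1$ and small $\delta$ we have $C^*(S+D)\cong C^*(S)$, whatever $N$ is. For $\rho(D)>1$ and small $\delta$, if $N$ is a factor without the Haagerup property, then $W^*(S+D)$ embeds in no free group factor. We do not treat $\rho(D)=1$.

Two further results settle the question on Stein kernels. Theorem \ref{counter} disproves the Fathi--Nelson conjecture for every $n\geq2$, with a positive kernel close to the identity in operator norm and conjugate variables close to $X$ in operator norm. Theorem \ref{transport} shows that the conjecture becomes true for an \emph{analytic} Stein discrepancy, with any exponential weight $r^k$, $r>1$, and constants independent of $n$. By Corollary \ref{sharp}, no subexponential weight will do when $n\geq2$.

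The transport is built along the free Ornstein--Uhlenbeck semigroup, in the spirit of \cite{DGS,Je}. We never substitute one power series into another. Instead we solve a linear equation for the coefficients in Anshelevich's Appell basis \cite{An}, and this is what allows us to reach every $r>1$. Above the threshold we use a limit $\delta\to0$ related to the description of finite rank perturbations in \cite{Sh,CDG}. The main point is that free difference quotients force the limit of $W^*(S+D)$ to contain a whole copy of $N$ as soon as it is nonzero. The last step follows Brown's idea of passing approximation properties to a limit. Norms of cumulant tensors in $\ell^2$ also appear in \cite{Je2}.

\section{Definitions and Notations}

Let $\sP=\mathbb C\langle t_1,\dots,t_n\rangle$, with $t_i^*=t_i$ and free difference quotients $\partial_j$. For a word $w$ in $\{1,\dots,n\}$, we write $t_w$ for the monomial, $|w|$ for the length and $\bar w$ for the reversed word. For a function $\sigma$ on words, $\|\sigma_k\|$ is the $\ell^2$ norm of its restriction to words of length $k$.

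A \emph{formal law} is a unital, tracial, hermitian linear form $\tau$ on $\sP$, not assumed positive. We denote its free cumulants by $\kappa(w)$, see \cite{NS}. Those of a standard semicircular system $S$ are $\kappa^{sc}(ij)=1_{i=j}$, and vanish in other lengths. We realize $S_j=\ell_j+\ell_j^*$ on the full Fock space $\cF$, with basis $(e_w)$ and vacuum $\Omega$. The Wick polynomials are defined by $W_w(S)\Omega=e_w$. They satisfy the Haagerup--Bo\.zejko inequality (see \cite{BS})
\begin{equation}\label{haag}
\Big\|\sum_{|w|=k}c(w)W_w(S)\Big\|\leq(k+1)\|c_k\|.
\end{equation}
All $C^*$-algebras are unital and all traces on von Neumann algebras are faithful and normal.

\begin{definition}
Let $X$ be a self-adjoint $n$-tuple generating $(B,\tau)$. A \emph{free Stein kernel} for $X$ is an $A\in L^2(M_n(B\bar\otimes B^{\op}))$ such that
\[
\tau(X_iP(X))=\sum_j\tau\otimes\tau\big(A_{ij}^*\,\partial_jP(X)\big),\qquad P\in\sP,\ 1\leq i\leq n.
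\]
The \emph{Stein discrepancy} is $\Sigma^*(X)=\inf_A\|A-I\|_2$. The \emph{conjugate variables}, if they exist, are the $\xi_j\in L^2(B)$ with $\tau(\xi_jP(X))=\tau\otimes\tau(\partial_jP(X))$. We set $(a\otimes b^{\op})^\dagger=b^*\otimes(a^*)^{\op}$, entrywise on matrices.
\end{definition}

\begin{conjecture}(Fathi, Nelson \cite{FN}, as stated in \cite[Conjecture 3]{Di})\label{conj}
There is $\varepsilon>0$ such that, if $X$ has a free Stein kernel $A=A^\dagger$ and $\Sigma^*(X)<\varepsilon$, then there is a free transport between the law of $X$ and the semicircular law. In particular $W^*(X)\hookrightarrow L(\mathbb F_n)$.
\end{conjecture}

A tracial von Neumann algebra has the \emph{Haagerup property} if its identity map is a pointwise $L^2$ limit of subunital, subtracial, completely positive maps which are compact on $L^2$. This property passes to subalgebras and corners. Free group factors have it, and II$_1$ factors with property (T) do not \cite{CJ}. We use three more known results.

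\begin{enumerate}
\item[(D)] (Dabrowski \cite{Da}) If $n\geq2$ and $X$ has conjugate variables, then $W^*(X)$ is a II$_1$ factor.
\item[(CJ)] (Connes, Jones \cite{CJ}) If $N$ is a II$_1$ factor with property (T), there are a finite set $F$ of unitaries and $\varepsilon>0$ such that every $N$-$N$ bimodule containing a unit vector $\zeta$ with $\|a\zeta a^*-\zeta\|<\varepsilon$ for $a\in F$ has a nonzero central vector.
\item[(P)] (Popa \cite[Theorem 2.1]{Po}) Let $B\subset M$ and $N\subset pMp$ be tracial inclusions, and let $\langle M,e_B\rangle$ be the basic construction. If $pL^2(\langle M,e_B\rangle)p$ has a nonzero $N$-central vector, then there is a normal unital $*$-homomorphism from a nonzero corner of $N$ to a nonzero corner of $B$.
\end{enumerate}

\section{Free Appell polynomials and an analytic Stein discrepancy}

Fix a formal law $\tau$. For a word $w=j_1\cdots j_m$ and a monomial $t_x$, we sum over all ways of marking the letters of $w$ in $x$:
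\begin{equation}\label{hat}
\widehat{t_x}(w)=\sum_{x=x_0j_1x_1\cdots j_mx_m}\tau(t_{x_0})\cdots\tau(t_{x_m}).
\end{equation}
The linear map $P\mapsto\widehat P$ is unitriangular, so there is a basis $(\Phi_w)$ of $\sP$ with $P=\sum_w\widehat P(w)\Phi_w$. These are the free Appell polynomials of \cite{An}. For the semicircular law they are the $W_w$. Let $L_u$ send $\Phi_{uw}$ to $\Phi_w$, and kill $\Phi_x$ when $u$ is not a prefix of $x$. Let $R_v$ delete the suffix $v$ in the same way. Put $g(u,v)=\tau(\Phi_u\Phi_v)$.

\begin{lemma}\label{appell}
We have $\tau(P)=\widehat P(\emptyset)$, $\Phi_i=t_i-\kappa(i)$, $\Phi_w^*=\Phi_{\bar w}$ and $\partial_j\Phi_w=\sum_{w=ujv}\Phi_u\otimes\Phi_v$. Moreover
\begin{align}
\widehat{PQ}(w)&=\sum_{w=uv}\tau(L_uP\cdot R_vQ),&
\Phi_u\Phi_v&=\sum_{u=u'u'',\ v=v'v''}g(u'',v')\,\Phi_{u'v''},\label{prod}
\end{align}
and
\begin{equation}\label{ladder}
g(u,v)=\sum_{m\geq0}\ \sum_{u=u_m\cdots u_1,\ v=v_1\cdots v_m}\ \prod_{l=1}^m\kappa(u_lv_l),
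\end{equation}
where all $u_l,v_l$ are nonempty. In particular $\tau(t_iP)=\sum_w\kappa(iw)\widehat P(w)$.
\end{lemma}

\begin{proof}
The first assertions are read off from \eqref{hat}. For \eqref{prod}, sort the marked letters according to the factor in which they lie. For \eqref{ladder}, expand $\tau(t_xt_y)$ over non-crossing partitions, and mark the letters of the blocks that meet both $x$ and $y$. These blocks are nested. Each other block lies in one gap between marked letters of $x$, or of $y$, and summing over such blocks gives the weights in \eqref{hat}. So $\tau(t_xt_y)$ is the sum over $u,v$ of $\widehat{t_x}(u)\widehat{t_y}(v)$ times the right side of \eqref{ladder}.
\end{proof}

Set $\sigma=\kappa-\kappa^{sc}$. By the lemma, $\sigma(iw)=\tau(t_i\Phi_w)-\tau\otimes\tau(\partial_i\Phi_w)$. Thus $\sigma$ is the defect in the semicircular Stein equation, tested on the Appell basis.

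\begin{definition}
For $r>1$, the \emph{analytic Stein discrepancy} of $\tau$ is $\Sigma_r(\tau)=\sum_{k\geq1}r^k\|\sigma_k\|$.
\end{definition}

In this section and the next, $r>1$ is fixed, $r_j=r^{1-j/6}$ for $1\leq j\leq5$, and $\varepsilon=\Sigma_r(\tau)\leq\varepsilon_0$. The small constant $\varepsilon_0$ and the constants $C,\Lambda$ depend only on $r$. For a finite family $F=(F_\alpha)$ of polynomials and $r_5\leq s\leq r_1$, let
\[
|F|_s=\sum_{k\geq0}s^k\|F\|_{(k)},\qquad \|F\|_{(k)}^2=\sum_\alpha\sum_{|w|=k}|\widehat{F_\alpha}(w)|^2,
\]
and let $\cA_s$ be the completion of $\sP$. Let $G_{kl}$ be the matrix $(g(u,v))_{|u|=k,|v|=l}$.

\begin{lemma}\label{algebra}
We have $\sum_{k,l\geq0}r_5^{-k-l}\|G_{kl}\|\leq\Lambda$, with operator norms. For matrices $F,F'$ over $\cA_s$ of compatible sizes, $|FF'|_s\leq\Lambda|F|_s|F'|_s$.
\end{lemma}

\begin{proof}
By \eqref{ladder}, $G_{kl}$ is a sum of tensor products of the matrices $K_{ab}=(\kappa(uv))_{|u|=a,|v|=b}$, $a,b\geq1$, up to reordering of the factors. Since $\|K_{ab}\|\leq1_{a=b=1}+\|\sigma_{a+b}\|$, we have $\sum r_5^{-a-b}\|K_{ab}\|\leq r_5^{-2}+C\varepsilon_0<1$. Summing a geometric series gives the first bound.

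In \eqref{prod}, the terms with $u',u'',v',v''$ of lengths $a,k,l,b$ form a product of three matrices, of Hilbert--Schmidt norm at most $\|F\|_{(a+k)}\|G_{kl}\|\,\|F'\|_{(l+b)}$. Multiply by $s^{a+b}=s^{a+k}s^{-k-l}s^{l+b}$ and sum.
\end{proof}

So $\cA_s$ is a Banach $*$-algebra, up to the constant $\Lambda$, with a continuous trace $\tau$, and the identities of Lemma \ref{appell} extend to it.

\begin{proposition}\label{conjvar}
There are self-adjoint $\xi_j=\Phi_j+\eta_j\in\cA_{r_1}$ with $|\eta|_{r_1}\leq\varepsilon$ and $\tau(\xi_jP)=\widehat P(j)$ for all $P\in\cA_{r_1}$.
\end{proposition}

\begin{proof}
Write $|\cdot|=|\cdot|_{r_1}$ and $b=\sqrt{rr_1}$. Given $\eta$ with $|\eta|\leq\varepsilon_0$, put $\xi_j=\Phi_j+\eta_j$ and $T_jf=\xi_jf-L_jf$. By Lemma \ref{appell},
\[
T_j\Phi_w=\Phi_{jw}+\sum_{u\neq\emptyset}\sigma(ju)L_u\Phi_w+\eta_j\Phi_w .
\]
Hence the map $(F_{j,\alpha})\mapsto(\sum_jT_jF_{j,\alpha})_\alpha$ has norm at most $r_1+\varepsilon_0+\Lambda\varepsilon_0\leq b$, and it is $\Lambda$-Lipschitz in $\eta$. Define $\Xi_\emptyset=1$ and $\Xi_{wj}=T_j\Xi_w$. By induction, for every scalar array $c$,
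\begin{equation}\label{Xi}
\Big|\Big(\sum_{|w|=m}c_{\alpha,w}\Xi_w\Big)_\alpha\Big|\leq b^m\|c\|_{\ell^2},
\end{equation}
and the family on the left is Lipschitz in $\eta$ with constant $m\Lambda b^{m-1}\|c\|_{\ell^2}$. Since $b<r$, the map
\[
\eta\longmapsto\Big(-\sum_{w\neq\emptyset}\sigma(iw)\,\Xi_w\Big)_i
\]
takes values in the ball of radius $\varepsilon$ and is $C\varepsilon_0$-Lipschitz. Let $\eta$ be its fixed point. As $\Xi_i=\xi_i$, the fixed point equation reads
\begin{equation}\label{fixed}
t_i=\sum_w\kappa(iw)\,\Xi_w .
\end{equation}

We show that the bounded forms $\mathcal E_j(P)=\tau(\xi_jP)-\widehat P(j)$ vanish. By \eqref{prod}, $\widehat{fP}(j)=\tau(L_jf\cdot P)+\tau(f\cdot R_jP)$. Therefore $\tau(P\,T_jf)=\tau(R_jP\cdot f)+\mathcal E_j(fP)$, and by induction
\[
\tau(P\,\Xi_w)=\widehat P(w)+\sum_{w=ujv}\mathcal E_j(\Xi_u\,R_vP).
\]
Pair \eqref{fixed} with $P$ and use $\tau(t_iP)=\sum_w\kappa(iw)\widehat P(w)$. We get
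\[
\mathcal E_i(P)=-\sum_{u,j,v}\sigma(iujv)\,\mathcal E_j(\Xi_u\,R_vP).
\]
Let $\|\mathcal E\|$ be the norm of $(P_i)\mapsto\sum_i\mathcal E_i(P_i)$. Fix $|u|$ and $|v|$, and let $k=|u|+|v|+2$. By \eqref{Xi}, the matrix $\big(\sum_u\sigma(iujv)\Xi_u\big)_{j,(i,v)}$ has norm at most $b^k\|\sigma_k\|$. The column $(R_vP_i)_{(i,v)}$ has norm at most $|(P_i)|$. Lemma \ref{algebra} gives
\[
\|\mathcal E\|\leq\Lambda\sum_k kb^k\|\sigma_k\|\,\|\mathcal E\|\leq C\varepsilon_0\|\mathcal E\|,
\]
so $\mathcal E=0$. Finally $\xi_j^*$ satisfies the same relation, and we replace $\xi_j$ by $(\xi_j+\xi_j^*)/2$.
\end{proof}

\section{A free transport theorem}

Let $\sN\Phi_w=|w|\Phi_w$ be the number operator. We define the free Laplacian $\Delta:\sP\to\cA_{r_1}$ and a carr\'e du champ by
\[
\Delta P=\sum_j\partial_jP\,\sharp\,\xi_j-2\sum_jm(\id\otimes\tau\otimes\id)(\partial_j\otimes\id)\partial_jP,\qquad
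\Gamma(P,Q)=\sum_jP_j'\,\tau(P_j''Q_j')\,Q_j''.
\]
Here $m$ is multiplication, $(a\otimes b)\sharp\xi=a\xi b$, and $\partial_jP=P_j'\otimes P_j''$ with implicit summation. The operator $\Delta$ commutes with $*$, and the Leibniz rule gives
\begin{equation}\label{leib}
\Delta(PQ)=\Delta P\cdot Q+P\cdot\Delta Q-2\Gamma(P,Q).
\end{equation}

\begin{proposition}\label{lap}
The operator $\sR=\Delta-\sN$ satisfies $\tau\circ\sR=0$ and
\[
|\sR f|_{s'}\leq\frac{\Lambda^2\varepsilon}{e\log(s/s')}\,|f|_s,\qquad r_5\leq s'<s\leq r_1.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{appell},
\[
\Delta\Phi_w=\sum_{w=ujv}\Phi_u\xi_j\Phi_v-2\sum_{w=ujjv}\Phi_u\Phi_v .
\]
We have $\tau(\Phi_u\xi_j\Phi_v)=\widehat{\Phi_v\Phi_u}(j)=\tau(L_j\Phi_v\cdot\Phi_u)+\tau(\Phi_v\cdot R_j\Phi_u)$. Summing over $w=ujv$ gives $\tau\circ\Delta=0$.

We now compute the coefficient of $\Delta\Phi_w$ at a word $y$, sorting the marked letters in \eqref{hat} by the factor in which they lie. The terms with no marked letter in $\xi_j$, together with the second sum above, add up to
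\[
\sum_{y=y'y''}\ \sum_{w=y'xy''}\tau(\Delta\Phi_x)=0.
\]
The remaining terms give
\begin{equation}\label{local}
\Delta\Phi_w=\sum_{w=y'ujvy''}\ \sum_{y_0\neq\emptyset}\ \sum_{\alpha,\beta}g(u,\alpha)\,\widehat{\xi_j}(\alpha y_0\beta)\,g(\beta,v)\,\Phi_{y'y_0y''}.
\end{equation}
The part $\Phi_j$ of $\xi_j$ contributes exactly $\sN\Phi_w$. So $\sR$ is given by \eqref{local} with $\eta_j$ in place of $\xi_j$.

Fix the length of $w$, the position of $j$, and the lengths $k_1,l_1,m,l_2,k_2$ of $u,\alpha,y_0,\beta,v$. The corresponding block acts as the identity on $y'$ and $y''$. Its operator norm on $\ell^2$ is at most $\|G_{k_1l_1}\|\,\|\eta\|_{(l_1+m+l_2)}\|G_{l_2k_2}\|$, and it changes the length by $m-k_1-k_2-1$. There are $|w|$ positions for $j$. Summing with Lemma \ref{algebra}, we get $|\sR f|_{s'}\leq\Lambda^2|\eta|_{s'}|\sN f|_{s'}$. It remains to use $k(s'/s)^k\leq1/(e\log(s/s'))$.
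\end{proof}

\begin{theorem}\label{transport}
For every $r>1$ there are $\varepsilon_0,C>0$, independent of $n$, with the following property. Every formal law $\tau$ with $\Sigma_r(\tau)\leq\varepsilon_0$ is the law of a self-adjoint tuple $Y$ in $C^*(S)$ such that
\[
C^*(Y)=C^*(S),\qquad\max_i\|Y_i-S_i\|\leq C\,\Sigma_r(\tau).
\]
In particular, any tuple $X$ with this law in a tracial von Neumann algebra satisfies $C^*(X)\cong C^*(S)$ and $W^*(X)\cong L(\mathbb F_n)$, by trace-preserving isomorphisms.
\end{theorem}

\begin{proof}
\emph{Step 1: a path of products.} For $\lambda\in[0,1]$, let $\tau_\lambda$ be the formal law with cumulants $\kappa_\lambda(w)=\kappa^{sc}(w)+\lambda^{|w|}\sigma(w)$. Then $\Sigma_r(\tau_\lambda)\leq\lambda\varepsilon$. We identify the Appell bases of all the $\tau_\lambda$. The spaces $\cA_s$, the involution, the trace and $\sN$ are then independent of $\lambda$, while the product $\cdot_\lambda$ and the operator $\sR_\lambda$ vary. By dominated convergence and the uniform contraction in Proposition \ref{conjvar}, they are norm continuous in $\lambda$, the latter as a map $\cA_s\to\cA_{s'}$ with $s'<s$.

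We have $\lambda\partial_\lambda\kappa_\lambda(w)=|w|\kappa_\lambda(w)-2\kappa^{sc}(w)$. A block of two equal letters cuts a term of \eqref{ladder} into an inner and an outer term, so
\[
\lambda\partial_\lambda g_\lambda(u,v)=(|u|+|v|)\,g_\lambda(u,v)-2\sum_{u=u_1ju_2,\ v=v_1jv_2}g_\lambda(u_2,v_1)\,g_\lambda(u_1,v_2).
\]
For finitely supported $f,h$, formulas \eqref{prod} and \eqref{leib} now give
\begin{align}
\lambda\partial_\lambda(f\cdot_\lambda h)&=\sN f\cdot_\lambda h+f\cdot_\lambda\sN h-\sN(f\cdot_\lambda h)-2\Gamma_\lambda(f,h)\nonumber\\
&=\sR_\lambda(f\cdot_\lambda h)-\sR_\lambda f\cdot_\lambda h-f\cdot_\lambda\sR_\lambda h.\label{cobound}
\end{align}
By Proposition \ref{lap}, the integrated form of this identity extends to $f,h\in\cA_s$, as an identity in $\cA_{s'}$ for $s'<s$.

\emph{Step 2: the flow.} Consider the linear equation
\begin{equation}\label{ode}
\partial_\lambda f_\lambda=\lambda^{-1}\sR_\lambda f_\lambda,
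\end{equation}
understood in integral form on $[0,1]$. The operators $\lambda^{-1}\sR_\lambda$ obey the bound of Proposition \ref{lap}, uniformly in $\lambda\in(0,1]$. We use Ovsyannikov's classical argument. Divide the interval between $\log r_{j+1}$ and $\log r_j$, of length $d=\frac16\log r$, into $m$ equal parts. The $m$-th iterated integral of \eqref{ode}, as a map $\cA_{r_j}\to\cA_{r_{j+1}}$, has norm at most
\[
\frac1{m!}\Big(\frac{m\Lambda^2\varepsilon}{ed}\Big)^m\leq\Big(\frac{\Lambda^2\varepsilon}{d}\Big)^m\leq2^{-m}.
\]
So a datum in $\cA_{r_j}$ at either endpoint gives a solution continuous in $\cA_{r_{j+1}}$. The same bound shows that two solutions which are continuous in $\cA_{r_4}$ and agree at an endpoint coincide.

Let $U:\cA_{r_2}\to\cA_{r_3}$ send the datum at $\lambda=1$ to the value at $\lambda=0$. It preserves the unit, the involution and the trace, and $|Uf-f|_{r_3}\leq C\varepsilon|f|_{r_2}$. By \eqref{cobound}, if $f_\lambda$ and $h_\lambda$ are solutions, so is $f_\lambda\cdot_\lambda h_\lambda$. Hence $U(f\cdot_1h)=Uf\cdot_0Uh$.

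\emph{Step 3: conclusion.} By \eqref{haag}, the map $\Phi_w\mapsto W_w(S)$ is a bounded trace-preserving $*$-homomorphism $\iota:(\cA_{r_3},\cdot_0)\to C^*(S)$. Set $Y_i=\iota U(t_i)$, where $t_i=\kappa(i)+\Phi_i$. Then $\iota U(P)=P(Y)$ for all polynomials, so $Y$ has law $\tau$, and $\|Y_i-S_i\|\leq C\varepsilon$.

Solve \eqref{ode} with the datum $\Phi_i$ at $\lambda=0$, and let $f\in\cA_{r_2}$ be the value at $\lambda=1$. By uniqueness $\iota U(f)=S_i$. Approximating $f$ by polynomials in $\cA_{r_2}$ shows that $S_i\in C^*(Y)$. The last assertion holds because the traces are faithful.
\end{proof}

Note that positivity of $\tau$ is a conclusion of the theorem. In one variable this phenomenon goes back to Bercovici and Voiculescu \cite{BV}.

\section{The phase transition for spiked semicircular systems}

Let $(N,\tau_N)$ be generated by self-adjoint elements $D_1,\dots,D_n$. For $0<\delta<1$, give $N_\delta=N\oplus\mathbb C$ the trace $\delta\tau_N\oplus(1-\delta)$, and let $p$ be the unit of $N$. We set
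\[
M_\delta=N_\delta*W^*(S),\qquad X^\delta_i=S_i+D_i,\qquad B_\delta=W^*(X^\delta),
\]
and write $E_\delta$ for the conditional expectation onto $B_\delta$.

\begin{theorem}\label{main}
Let $\rho=\|\sum_iD_i\otimes D_i^{\op}\|_{N\bar\otimes N^{\op}}^{1/2}$.
\begin{enumerate}
\item If $\rho<1$, there is $\delta_0>0$, depending only on $\rho$, such that for $\delta<\delta_0$ we have trace-preserving isomorphisms $C^*(X^\delta)\cong C^*(S)$ and $B_\delta\cong L(\mathbb F_n)$.
\item If $\rho>1$ and $N$ is a factor without the Haagerup property, there is $\delta_0>0$, depending on $D$, such that for $\delta<\delta_0$ the algebra $B_\delta$ is a II$_1$ factor without the Haagerup property. In particular it embeds in no free group factor.
\item If $\rho>1$ and $N$ is a II$_1$ factor with property (T), then for all small $\delta$ the factor $B_\delta$ contains an amplification of $N$ as a subfactor.
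\end{enumerate}
\end{theorem}

Some assumption on $N$ is needed in (2), since $B_\delta\subset M_\delta$ has the Haagerup property whenever $N$ does.

\begin{example}
Let $G=SL_3(\mathbb Z)$, with generators $g_1,\dots,g_m$ and corresponding unitaries $u_j\in N=L(G)$. Take $n=2m$ and
\[
D_{2j-1}=\gamma\,\frac{u_j+u_j^*}{\sqrt2},\qquad D_{2j}=\gamma\,\frac{u_j-u_j^*}{i\sqrt2}.
\]
Then $\rho^2=\gamma^2\|\sum_j(u_j+u_j^*)\|$. The transition therefore occurs at $\gamma=\|\sum_j(u_j+u_j^*)\|^{-1/2}$, which is determined by Kesten's spectral radius of the Cayley graph.
\end{example}

Put $\mu(w)=\tau_N(D_w)$, where $D_w=t_w(D)$. Then $\|\mu_k\|^2=\tau_N\otimes\tau_N\big((\sum_iD_i\otimes D_i^{\op})^k\big)$. The trace is faithful, so
\begin{equation}\label{mu}
\|\mu_k\|\leq\rho^k,\qquad\lim_{k\to\infty}\|\mu_{2k}\|^{1/2k}=\rho.
\end{equation}

\subsection{Below the threshold}

\begin{proof}[Proof of Theorem \ref{main}(1)]
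By freeness, $\sigma=\kappa-\kappa^{sc}$ is the cumulant function of $D$ in $N_\delta$, whose moments are $\delta\mu(w)$. We apply M\"obius inversion \cite{NS}. A non-crossing partition of $k$ points with $j$ blocks contributes a tensor of norm at most $\delta^j\rho^k$. Its M\"obius coefficient is, up to sign, a product of Catalan numbers over the $k+1-j$ blocks of its Kreweras complement, so has modulus at most $4^{j-1}$. There are $\frac1j\binom{k-1}{j-1}\binom k{j-1}\leq\binom k{j-1}^2$ such partitions. Hence
\begin{equation}\label{cum}
\|\sigma_k\|\leq\delta\rho^k\sum_{j}\binom k{j-1}^2(4\delta)^{j-1}\leq\delta\big(\rho(1+2\sqrt\delta)^2\big)^k .
\end{equation}
Choose $r>1$ with $r\rho<1$. Then $\Sigma_r(X^\delta)=O(\delta)$, and Theorem \ref{transport} applies.
\end{proof}

\subsection{The annihilation operators}
The space $L^2(M_\delta)$ is the free product of $L^2(N_\delta)$ and $\cF$, so the $\ell_j$ act on it from the left. They satisfy
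\begin{equation}\label{toeplitz}
S_j=\ell_j+\ell_j^*,\qquad\ell_i^*a\ell_j=1_{i=j}\,\tau(a)\quad(a\in N_\delta).
\end{equation}
On the algebra generated by $N_\delta$ and $S$, let $\partial_j$ be the derivation with $\partial_jS_i=1_{i=j}1\otimes1$ and $\partial_jN_\delta=0$. Then
\begin{equation}\label{ann}
\ell_j^*f=(\tau\otimes\id)\partial_jf.
\end{equation}
Indeed both sides vanish at $1$, commute with right multiplication by $N_\delta$, and obey the rule $\ell_j^*(fS_i)=(\ell_j^*f)S_i+1_{i=j}\tau(f)$.

On polynomials in $X^\delta$, this $\partial_j$ is the free difference quotient. Two facts follow. First, \emph{$\ell_j^*$ leaves $L^2(B_\delta)$ invariant}. Second, $\tau(S_jf)=\tau(\ell_j^*f)=\tau\otimes\tau(\partial_jf)$, so $X^\delta$ has the conjugate variables
\begin{equation}\label{xi}
\xi_j=E_\delta(S_j)=X_j^\delta-E_\delta(D_j),
\end{equation}
as in \cite{V5}. By (D), $B_\delta$ is a II$_1$ factor when $n\geq2$, which is automatic in (2) and (3).

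\subsection{The limit $\delta\to0$}
Fix a sequence of values $\delta\to0$ and a free ultrafilter $\omega$. Let $\mathbb H$ be the ultraproduct of the Hilbert spaces $L^2(M_\delta)$ with the norms $\delta^{-1/2}\|\cdot\|_2$. Let $\mathfrak A$ be the $C^*$-algebra of bounded sequences $y_\delta\in M_\delta$, and $\mathfrak I$ the $*$-ideal of those with $\|y_\delta\|_1=O(\delta)$.

The image of $\mathfrak I$ in $\mathbb H$ is a Hilbert algebra. Products are dense in it because $q=1_{(c,\infty)}(|y|)$ belongs to $\mathfrak I$ and $\|y-yq\|_2^2\leq c\|y\|_1$, for every $c>0$. Let $(\mathbb M,\Tr)$ be its semifinite von Neumann algebra, so that $L^2(\mathbb M)\subset\mathbb H$. Left multiplication defines a unital $*$-homomorphism $\pi:\mathfrak A\to\mathbb M$.

Let $\mathfrak I_B$ consist of the sequences in $\mathfrak I$ with $y_\delta\in B_\delta$, and let $\mathbb B$ be the weak closure of $\pi(\mathfrak I_B)$, a possibly non-unital subalgebra. The orthogonal projection $\mathbb E=(E_\delta)$ of $\mathbb H$ maps $\mathfrak I$ onto $\mathfrak I_B$. Therefore
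\begin{equation}\label{LB}
L^2(\mathbb B)=L^2(\mathbb M)\cap\mathbb E\mathbb H .
\end{equation}

We identify $N$ with its image under $\pi$, on which $\Tr=\tau_N$. Put $V_w=\pi(W_w(S)p)$. For centered $x\in W^*(S)$, freeness gives $\|pxp\|_2=\delta\|x\|_2=o(\sqrt\delta)$. Hence $V_u^*V_w=1_{u=w}\,p$. The elements $V_uaV_w^*=|e_u\rangle\langle e_w|\otimes a$, $a\in N$, thus generate a subalgebra
\[
\cM=B(\cF)\bar\otimes N\subset\mathbb M,\qquad p=|\Omega\rangle\langle\Omega|\otimes1,
\]
with its usual trace and with unit $1_\cM=\sum_wV_wV_w^*$. We still write $\ell_j$ for $\ell_j\otimes1\in\cM$. By the recursion of the Wick polynomials, $\pi(S_i)$ commutes with $1_\cM$, and
\[
\pi(X_i^\delta)1_\cM=x_i:=\ell_i+\ell_i^*+D_i,\qquad\pi(X_i^\delta)(1-1_\cM)=\pi(S_i)(1-1_\cM).
\]

Apply \eqref{ann} to $W_u(S)aW_w(S)^*$. The terms in which $\partial_j$ falls on $W_w(S)^*$ have $a$ inside the trace, so they are $O(\delta)$ and vanish in $\mathbb H$. Consequently the operator $(\ell_j^*)$ of $\mathbb H$ acts on $L^2(\cM)$ as left multiplication by $\ell_j^*\in\cM$.

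\begin{proposition}\label{recover}
If $N$ is a factor and $\rho>1$, there is $V\in\cM$ with $V^*V=p$ and $VNV^*\subset\mathbb B$.
\end{proposition}

\begin{proof}
Let $\mathfrak b$ be the $*$-algebra of square-integrable elements of $\cM\cap\mathbb B$, and $\mathcal B$ its weak closure.

\emph{Step 1: $\mathcal B\neq0$.} By \eqref{mu} we can choose $k$ with $\|\mu_k\|>k+1$. Consider the self-adjoint polynomial $Q=\sum_{|w|=k}\overline{\mu(w)}\,W_w$. By \eqref{haag}, $\|Q(S)\|\leq\beta:=(k+1)\|\mu_k\|$.

The Wick recursion gives, by induction, $W_w(x)p=\sum_{w=uv}V_uD_v$. So $pW_w(x)p=D_w$, and
\[
\|Q(x)\|\geq\tau_N(pQ(x)p)=\|\mu_k\|^2>\beta .
\]
Let $\phi(t)=\max(|t|-\beta,0)$. The support of $Q(X^\delta)-Q(S)$ has trace $O(\delta)$. The projection $1_{(\beta,\infty)}(|Q(X^\delta)|)$ meets the complement of this support trivially, so it also has trace $O(\delta)$. Thus $(\phi(Q(X^\delta)))\in\mathfrak I_B$. Its image under $\pi$ vanishes on $1-1_\cM$ and equals $\phi(Q(x))\neq0$ on $1_\cM$. This is a nonzero element of $\mathfrak b$.

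\emph{Step 2: compressions.} The operators $(X_i^\delta)$ and $(\ell_i^*)$ preserve $\mathbb E\mathbb H$. By \eqref{LB}, $\mathfrak b$ is invariant under left multiplication by $x_i$ and $\ell_i^*$, and hence so is $\mathcal B$. If $z\neq0$ is the unit of $\mathcal B$, then
\begin{equation}\label{inv}
x_iz=zx_iz\in\mathcal B,\qquad\ell_i^*z=z\ell_i^*z\in\mathcal B.
\end{equation}
Since $p=1_\cM-\sum_i\ell_i\ell_i^*$ and $D_i=x_i-\ell_i-\ell_i^*$, it follows that $zpz\in\mathcal B$ and $zD_iz\in\mathcal B$.

\emph{Step 3: nothing is lost in the compression.} Let $q\in N$ be the support of $h=pzp$, which is the left support of $pz$. Then $(p-q)z=0$. By \eqref{inv}, $(p-q)x_iz=(p-q)\ell_i^*z=0$. Also $p\ell_i=0$. Hence $(p-q)D_iz=0$, that is, $(p-q)D_iq=0$. So $q$ commutes with every $D_i$, and $q\in\{0,p\}$ because $N$ is a factor.

If $q=0$, then \eqref{inv} gives $p\ell_{j_1}^*\cdots\ell_{j_m}^*z=0$ for all words, which forces $z=0$. Therefore $q=p$.

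Take the polar decomposition $zp=Vh^{1/2}$, so that $V^*V=p$. Then $\mathcal B$ contains $zpz=VhV^*$, its support $VV^*$, and $zD_iz=Vh^{1/2}D_ih^{1/2}V^*$. Multiply the last element on both sides by $Vh^{-1/2}1_{(c,\infty)}(h)V^*\in\mathcal B$ and let $c\to0$. We obtain $VD_iV^*\in\mathcal B$, and the $D_i$ generate $N$.
\end{proof}

\subsection{Above the threshold}

\begin{proof}[Proof of Theorem \ref{main}(2) and (3)]
Suppose that the conclusion fails along a sequence $\delta\to0$, and take $V$ from Proposition \ref{recover}. Let $0<\varepsilon<1/2$. We have $V=\sum_wV_wa_w$ with $a_w=V_w^*V\in N$. A finite partial sum is a contraction within $\varepsilon$ of $V$ in $L^2$, and it is the image of $y^0=\sum W_w(S)a_w$. Put $y=y^0\max(1,|y^0|)^{-1}$. This is a sequence of contractions with $y=yp$ and $\pi(y)=\pi(y^0)$.

For each unitary $a\in N$, the vector $yay^*\in\mathbb H$ has norm at most $1$ and is within $2\varepsilon$ of the unit vector $VaV^*\in\mathbb E\mathbb H$. Thus
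\begin{equation}\label{almost}
1-4\varepsilon\leq\lim_\omega\delta^{-1}\|E_\delta(yay^*)\|_2^2\leq1 .
\end{equation}

For (2), every $B_\delta$ in the sequence has the Haagerup property. Given a finite set $F$ of unitaries of $N$, choose $\delta$ such that the quantity in \eqref{almost} exceeds $1-5\varepsilon$ for all $a\in F$. Let $\psi$ be one of the maps witnessing the Haagerup property of $B_\delta$, and let $E_N:pM_\delta p\to N$ be the conditional expectation. The map
\[
\Theta(a)=E_N\big(y^*\psi(E_\delta(yay^*))y\big)
\]
is completely positive, subunital, subtracial and compact on $L^2(N)$. As $\psi\to\id$, we have $\tau_N(a^*\Theta(a))\to\delta^{-1}\|E_\delta(yay^*)\|_2^2$. So for a suitable $\psi$, $\|\Theta(a)-a\|_{L^2(N)}^2\leq10\varepsilon$ on $F$. Hence $N$ has the Haagerup property, a contradiction.

For (3), let $\zeta_\delta=y^*e_{B_\delta}y\in pL^2(\langle M_\delta,e_{B_\delta}\rangle)p$. For a unitary $a\in N$,
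\[
\langle a\zeta_\delta a^*,\zeta_\delta\rangle=\|E_\delta(yay^*)\|_2^2 .
\]
By \eqref{almost}, $\lim_\omega\|a\zeta_\delta a^*-\zeta_\delta\|^2/\|\zeta_\delta\|^2\leq8\varepsilon$. For $\varepsilon$ small, (CJ) and (P) show that, for some $\delta$ in the sequence, a corner of $N$ embeds unitally in a corner of $B_\delta$. Since $B_\delta$ is a II$_1$ factor, it contains an amplification of $N$, a contradiction.
\end{proof}

\section{Connection with free Stein kernels}

We now show that, for spikes whose norm is close to $1$, the tuple $X^\delta$ is almost semicircular in operator norm. This comes from a bound on the part of $p$ that $B_\delta$ can see. For one scalar spike, $1-\theta^{-2}$ is the familiar overlap between the spike and the outlying eigenvector \cite{BN}.

\begin{proposition}\label{overlap}
If $\theta=\|\sum_iD_i^2\|^{1/2}>1$, then $\limsup_{\delta\to0}\|E_\delta(p)\|\leq1-\theta^{-2}$.
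\end{proposition}

\begin{proof}
Write $X=X^\delta$, and let $\Pi=1-\sum_j\ell_j\ell_j^*$ on $L^2(M_\delta)$. By \eqref{toeplitz}, $\Pi$ is a projection and $\|p(1-\Pi)\|=\|\ell_j^*p\|=\sqrt\delta$.

For a polynomial $f$ in $X$, we have $f\otimes1-1\otimes f=\sum_j(f_j'X_j\otimes f_j''-f_j'\otimes X_jf_j'')$. Apply $\tau\otimes\id$ and use \eqref{ann}. This gives
\[
\sum_j[\ell_j^*,X_j]f=(n-1)f+\tau(f)1,
\]
which extends to $f\in L^2(B_\delta)$. On the other hand $\sum_j[\ell_j^*,S_j]=n-1+\Pi$. Subtracting,
\[
\Pi f=\tau(f)1+\sum_jD_j\ell_j^*f-\sum_j\ell_j^*D_jf,\qquad f\in L^2(B_\delta).
\]
Multiply by $p$ and use $D_j=pD_jp$. With $C=2+\sum_j\|D_j\|$, we find
\begin{equation}\label{rec}
\|pf\|_2\leq\theta\Big(\sum_j\|p\ell_j^*f\|_2^2\Big)^{1/2}+C\sqrt\delta\,\|f\|_2 .
\end{equation}

Let $f\in L^2(B_\delta)$ be a unit vector. Write $\ell_w=\ell_{j_1}\cdots\ell_{j_k}$ for $w=j_1\cdots j_k$, and set $b_k^2=\sum_{|w|=k}\|p\ell_w^*f\|_2^2$. Each $\ell_w^*f$ lies in $L^2(B_\delta)$, and $\sum_{|w|=k}\|\ell_w^*f\|_2^2\leq1$. So \eqref{rec} yields $b_k\leq\theta b_{k+1}+C\sqrt\delta$. Moreover
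\[
b_k\leq\Big(\sum_{|w|=k}\|\Pi\ell_w^*f\|_2^2\Big)^{1/2}+\sqrt\delta,\qquad\sum_w\|\Pi\ell_w^*f\|_2^2\leq1 .
\]
For every fixed $K$ it follows that $b_0^2\sum_{k<K}\theta^{-2k}\leq1+O(\sqrt\delta)$, uniformly in $f$. Since $\|E_\delta(p)\|=\sup_fb_0^2$, we conclude by letting $\delta\to0$ and then $K\to\infty$.
\end{proof}

The next kernel is the sum of the kernel $I$ of $S$ and of the explicit kernel of C\'ebron, Fathi and Mai \cite{CFM} for $D$, conditioned on $B_\delta$.

\begin{lemma}\label{kernel}
Let $d_i=D_i\otimes1-1\otimes D_i^{\op}$ and $A=I+\frac12\big((E_\delta\otimes E_\delta)(d_id_j)\big)_{i,j}$. Then $A$ is a free Stein kernel for the centered tuple $X^\delta-\tau(X^\delta)$. It satisfies $A=A^\dagger$ and
\[
I\leq A\leq\big(1+2\theta^2\|E_\delta(p)\|\big)I,\qquad\theta^2=\Big\|\sum_iD_i^2\Big\|.
\]
\end{lemma}

\begin{proof}
Let $\nabla$ be Voiculescu's liberation derivation, which kills the $S_i$ and sends $a\in N_\delta$ to $a\otimes1-1\otimes a^{\op}$. Evaluating on alternating products of centered elements shows that $\tau\otimes\tau\circ\nabla=0$.

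For a polynomial $f$ in $X^\delta$ we have $\nabla f=\sum_j\partial_jf\,d_j$. Apply $\tau\otimes\tau\circ\nabla=0$ to $D_if$ and to $fD_i$. By traciality,
\[
\tau\otimes\tau(\nabla f\,d_i)=2\big(\tau(D_if)-\tau(D_i)\tau(f)\big).
\]
Together with $\tau(S_if)=\tau\otimes\tau(\partial_if)$, this is the Stein identity.

The map $\dagger$ is multiplicative and $d_i^\dagger=-d_i$, so $A=A^\dagger$. Finally, the column $d=(d_i)$ is the difference of the columns $a=(D_i\otimes1)$ and $b=(1\otimes D_i^{\op})$. Hence
\[
0\leq\tfrac12dd^*\leq aa^*+bb^*\leq\theta^2(p\otimes1+1\otimes p^{\op})I,
\]
and we apply $E_\delta\otimes E_\delta$.
\end{proof}

\begin{theorem}\label{counter}
Let $n\geq2$, $\varepsilon>0$, and let $N_0$ be a finitely generated II$_1$ factor with property (T). There is a centered self-adjoint $n$-tuple $X$ such that:
\begin{enumerate}
\item $X$ has a free Stein kernel $A=A^\dagger$ with $I\leq A\leq(1+\varepsilon)I$;
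\item $X$ has bounded conjugate variables, with $\|\xi_i-X_i\|\leq\varepsilon$;
\item $W^*(X)$ is a II$_1$ factor containing an amplification of $N_0$, and it embeds in no free group factor.
\end{enumerate}
In particular, Conjecture \ref{conj} is false for every $n\geq2$.
\end{theorem}

\begin{proof}
Let $h_1,\dots,h_k$ be self-adjoint generators of $N_0$. The property (T) factor $N=M_k(N_0)$ is generated by the two self-adjoint elements $\sum_jje_{jj}$ and $\sum_jh_je_{jj}+\sum_{j<k}(e_{j,j+1}+e_{j+1,j})$. After centering and rescaling them, we have generators $Y_1,Y_2$ of trace $0$ and norm at most $1$. For $0<\gamma<1$, set
\begin{equation}\label{spike}
D_1=(1+\gamma)p+\gamma Y_1,\qquad D_2=\gamma Y_2,\qquad D_i=0\quad(i>2).
\end{equation}
By \eqref{mu} and the Cauchy--Schwarz inequality,
\[
1+\gamma=\|\mu_1\|\leq\rho\leq\theta\leq1+3\gamma .
\]
Take $X=X^\delta-\tau(X^\delta)$. For small $\delta$, Theorem \ref{main} gives (3), and Proposition \ref{overlap} gives $\|E_\delta(p)\|\leq7\gamma$. Since $\pm D_i\leq\theta p$, formula \eqref{xi} shows that $\|\xi_i-X_i\|\leq\theta(7\gamma+\delta)$. Lemma \ref{kernel} gives $I\leq A\leq(1+14\theta^2\gamma)I$. Choosing first $\gamma$ and then $\delta$ small proves (1) and (2). Lastly, $\Sigma^*(X)\leq\varepsilon\sqrt n$.
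\end{proof}

The same examples show that the exponential weights in Theorem \ref{transport} cannot be weakened.

\begin{corollary}\label{sharp}
Let $n\geq2$ and $\varepsilon>0$, and let $c_k>0$ satisfy $c_k^{1/k}\to1$. There is a self-adjoint $n$-tuple with $\sum_kc_k\|(\kappa-\kappa^{sc})_k\|<\varepsilon$ whose von Neumann algebra embeds in no free group factor.
\end{corollary}

\begin{proof}
Take the spike \eqref{spike} and the tuple $sX^\delta$, with $s=(1+4\gamma)^{-1}$. Then $s\rho<1$. By \eqref{cum}, the sum is at most
\[
c_2(1-s^2)\sqrt n+\delta\sum_kc_k\big(s\rho(1+2\sqrt\delta)^2\big)^k .
\]
Choose $\gamma$ small, then $\delta$ small, and apply Theorem \ref{main}(2).
\end{proof}

\section{Remarks and open questions}

The tuples of Theorem \ref{counter} are not of the form $X=T(Y)$ with $T(Y)\in W^*(Y)^n$ and $W^*(Y)$ a subalgebra of a free group factor. In particular they are not free moment laws over any of the free Gibbs laws treated in \cite{GS,DGS,Je}. So the theorem of Bahr and Boschert \cite{BB} cannot be extended, with source laws in those classes, to a neighbourhood of $S$ defined by the operator norm of Stein kernels or conjugate variables.

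Three questions remain. The first is the critical case $\rho=1$, and more generally the size of the critical window as a function of $\delta$. The second is to identify $B_\delta$ above the threshold, where we have only found a subfactor. It is natural to ask whether $B_\delta$ is the free product of an amplification of $N$ with a free group factor. The third is whether $C^*(X^\delta)\not\cong C^*(S)$ for every spike with $\rho>1$ and all small $\delta$, including those for which $N$ has the Haagerup property.

\end{document}
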